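# Signal probabilities of individual events in the signal plus background model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Searches for rare phenomena often attach to each recorded event an estimated probability that it is background, and publish a catalogue of the events for which this probability is at most $\alpha$. The signal rate in these probabilities is estimated from the same events. Suppose that the events form a Poisson process with intensity $b+\theta s$, where the background intensity $b$ and the signal density $s$ are known and $\theta\ge0$ is not. It is shown that if $\theta$ is replaced by its maximum likelihood estimator, then the probability that the catalogue is nonempty and its weakest member is background is at most $\alpha$. This holds for every $b$, $s$ and $\theta$, with no correction and no large sample approximation, and the constant is sharp. The same bound holds for posterior probabilities under the prior $\theta^{-1/2}$ when $\alpha\le1/2$. The uniform prior can exceed the level $\alpha$, but not $\alpha/(1-\alpha)$. When the two shapes are known and the background rate is unknown, a modified rule has error at most $(1-w)\alpha$, where $w$ is the signal fraction.

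## 1. Introduction

A detector records events from two sources without saying which is which. Let the background $B$ and the signal $S$ be independent Poisson processes on a space of marks, with intensities $b(x)$ and $\theta s(x)$ with respect to a $\sigma$-finite measure $\mu$. Only the superposition $X=B+S$, with marks $x_1,\dots,x_N$, is observed. Here $b$ is a known integrable function, $s$ is a known probability density, and $\theta\ge0$ is unknown. The model covers counting experiments with any number of channels as well as unbinned analyses [8]. Events with $s(x)=0$ are certainly background and are discarded.

Put $c_i=b(x_i)/s(x_i)$. Given $X$, the $i$-th event is background with probability

$$p_\theta(x_i)=\frac{c_i}{c_i+\theta}. \tag{1}$$

Motivated by the disagreement between the LSND and KARMEN neutrino experiments, Zhang [13] proposed asking whether signal events are present in the recorded data. Without marks, this leads to estimating $P_\theta[S=0\mid X]=\prod_i p_\theta(x_i)$. He compared the maximum likelihood estimator (MLE) of this probability with its posterior mean under the uniform prior. Under squared error loss, the first is inadmissible when the mean background is at least one, and the second is admissible.

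With marks, the same question can be put to each event. The quantity (1) is then the local false discovery rate [4]. In gravitational wave astronomy, the posterior mean of its complement is called the probability of astrophysical origin [5], and catalogues list the events for which it exceeds one half [1].

The likelihood is proportional to $e^{-\theta}\prod_i(c_i+\theta)$. Let $\hat\theta$ be its maximizer over $[0,\infty)$. Fix $0<\alpha<1$, write $a=\alpha/(1-\alpha)$, and consider the catalogue

$$\hat C=\{i:p_{\hat\theta}(x_i)\le\alpha\}=\{i:c_i\le a\hat\theta\}. \tag{2}$$

There are reasons to distrust $\hat C$. The MLE is biased upward near the boundary, and each event helps to estimate the rate by which it is judged. For example, a single event with $c_1=0.05$ gives $\hat\theta=0.95$ and $p_{\hat\theta}(x_1)=0.05$, although the event is certainly background if $\theta=0$.

For any catalogue $C$ computed from the data, define

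$$\operatorname{Err}_\theta(C)=E_\theta\Big[\max_{i\in C}p_\theta(x_i)\Big], \tag{3}$$

where the maximum over the empty set is zero. This criterion is due to Soloff, Xiang and Fithian [9]. It equals the probability that $C$ is nonempty and its weakest member, the one with the largest $c_i$, is background, with ties broken at random. That probability is called the boundary false discovery rate in [12].

A bound on (3) applies to any member of the catalogue that a critic may pick after seeing the data. It also bounds the false discovery rate (FDR), the expected fraction of background events in $C$. At $\theta=0$ it bounds the probability of claiming that a signal exists, given that $S=0$.

The support line procedure of [9] controls (3) in finite samples under a monotonicity assumption alone. It rests on the Grenander density estimator, and its threshold converges at the cube root rate. Guarantees for other plug-in rules, such as those in [3, 11], are large sample results. We know of no finite sample guarantee at the nominal level for the parametric rule (2) or its Bayesian versions.

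The main result is that

$$\operatorname{Err}_\theta(\hat C)\le\alpha\qquad\text{for all } b,\ s\text{ and }\theta\ge0 .$$

It is proved in Section 3, using deterministic inequalities for the MLE that are derived in Section 2. Section 4 treats posterior probabilities, and also rules that bound the average estimated probability. Section 5 treats an unknown background rate.

## 2. Deleting an event

A *list* is a finite sequence $Z=(z_1,\dots,z_n)$ of nonnegative numbers. Write $Z^{(i)}$ for $Z$ with its $i$-th entry deleted, and $Z^{(ij)}$ for $Z$ with two entries deleted. Write $Z-d$ for $Z$ with $d$ subtracted from every entry. With $1/0=\infty$, let

$$t(Z)=\min\Big\{t\ge0:\sum_i\frac1{z_i+t}\le1\Big\},\qquad q_i(Z)=\frac1{z_i+t(Z)}.$$

Then $\hat\theta=t(c_1,\dots,c_N)$. The following facts are immediate.

- $t(Z)$ does not increase when an entry is deleted or increased.
- If $Z$ contains a zero, then $t(Z)\ge1$.
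- If $t(Z)>0$, then $\sum_iq_i(Z)=1$, and $t(Z-d)=t(Z)+d$ for $0\le d\le\min Z$.

*The effect of one deletion.* In the next two lemmas, $n\ge2$ and $0=z_1\le z_2\le\dots\le z_n$. Put

$$t=t(Z),\quad q_i=q_i(Z),\quad t_i=t(Z^{(i)}),\quad q_{ki}=\frac1{z_k+t_i},\quad \rho_i=\frac{t-t_i}{q_i},\quad I=\sum_iq_i^2 .$$

Then $t_1\le\dots\le t_n<t$. If $t_i>0$, as is the case for every $i\ge2$, then

$$\sum_{k\ne i}q_{ki}=1. \tag{4}$$

A linear approximation would give $\rho_i=1/I$ for all $i$. The two lemmas control the departures from this value.

**Lemma 1.** $\sum_iq_i^2\rho_i\ge1$.

*Proof.* Put $\omega_i=q_i^2\rho_i=q_i(t-t_i)>0$. If $t_1=0$, then $\omega_1=1$ and the claim follows.

Otherwise (4) holds for every $i$. Let $\zeta_i=\sum_kq_kq_{ki}$, which is nonincreasing in $i$. By (4),

$$q_{ii}=\sum_k(q_{ki}-q_k)=(t-t_i)\zeta_i ,$$

so $q_iq_{ii}=\omega_i\zeta_i$. Hence the positive number $V=\sum_kq_kq_{kk}$ also equals $\sum_{i,k}\omega_iq_kq_{ki}$. Since $q_{kk}-q_{ki}=(t_i-t_k)q_{kk}q_{ki}$,

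$$\Big(\sum_i\omega_i-1\Big)V=\sum_{i,k}\omega_iq_k(q_{kk}-q_{ki})
=\sum_{k<i}\omega_i\omega_k(t_i-t_k)(\zeta_kq_{ki}-\zeta_iq_{ik}).$$

For $k<i$ we have $t_i\ge t_k$ and $\zeta_k\ge\zeta_i$. Also, by (4),

$$q_{ki}=1-\sum_{l\ne i,k}q_{li}\ \ge\ 1-\sum_{l\ne i,k}q_{lk}=q_{ik}.$$

So every term in the sum over $k<i$ is nonnegative. □

**Lemma 2.** *If $1\le m<j\le n$, then $\sum_{i\le m}q_i^2(\rho_i-\rho_j)\ge0$.*

*Proof.* We first show that

$$i<j\ \text{ and }\ \rho_j>1/I\quad\Longrightarrow\quad\rho_i\ge\rho_j. \tag{5}$$

Put $r=\rho_j$ and $y_k=\sqrt r\,q_k$, so that $y_1\ge\dots\ge y_n>0$. Since $q_1=1/t$, the condition $t-rq_l>0$ is equivalent to $y_ly_1<1$. For any $l$ satisfying it, subtracting $\sum_kq_k=1$ gives

$$\sum_{k\ne l}\frac1{z_k+t-rq_l}-1=q_l(\Gamma_l-1),\qquad\text{where }\ \Gamma_l=\sum_{k\ne l}\frac{y_k^2}{1-y_ly_k}. \tag{6}$$

For $l=j$ we have $t-rq_j=t_j>0$, so $\Gamma_j=1$ by (4). The term $k=1$ of $\Gamma_j$ shows that $y_1<1$. Thus (6) holds for all $l$.

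Consider

$$\varphi(y)=\sum_{k=1}^ny_k^2\,\frac{1-y^2}{1-yy_k},\qquad0\le y\le1 .$$

The $k$-th fraction has second derivative $-2(1-y_k^2)/(1-yy_k)^3$, so $\varphi$ is concave. Moreover,

$$\varphi(0)=rI>1,\qquad \varphi(y_l)-1=(1-y_l^2)(\Gamma_l-1).$$

Hence $\varphi(y_j)=1$. Since $y_i\ge y_j$, concavity gives $\varphi(y_i)\le1$, that is, $\Gamma_i\le1$. By (6) and the definition of $t_i$, we get $t_i\le t-rq_i$. This proves (5).

If $\rho_j>1/I$, the lemma follows directly from (5). Suppose that $\rho_j\le1/I$. By (5), the positive terms of the sequence $q_i^2(\rho_i-1/I)$ precede all its other terms. By Lemma 1, its total is nonnegative. So all its partial sums are nonnegative, and replacing $1/I$ by $\rho_j$ cannot decrease them. □

*Repeated deletion.* Fix $\tau>0$. For any list $Z$, let $\Pi_\tau(Z)=\prod_i(z_i+\tau)$, and define recursively

$$\Psi_\tau(Z)=\Pi_\tau(Z)+\sum_iz_iq_i(Z)\,\Psi_\tau(Z^{(i)}), \tag{7}$$

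so that $\Psi_\tau(\emptyset)=1$. The coefficient $z_iq_i(Z)=z_i/(z_i+t(Z))$ lies in $[0,1]$ and is nondecreasing in every entry of $Z$. By induction, $\Psi_\tau$ is positive, symmetric, and nondecreasing in every entry.

**Lemma 3.** *If $Z$ contains a zero, then $\tau\sum_iq_i(Z)\Psi_\tau(Z^{(i)})\ge\Pi_\tau(Z)$.*

*Proof.* Drop the subscript $\tau$, and for any list let $D(Z)$ be the left side minus the right side. We use induction on the length. If $Z=(0)$, then $D(Z)=0$.

For $n\ge2$, order the entries and use the notation of Lemmas 1 and 2. Expand $\Psi(Z^{(i)})$ by (7), and write $\Pi(Z)=\sum_jq_j(z_j+\tau)\Pi(Z^{(j)})$. This gives

$$D(Z)=\tau\sum_{i\ne j}q_iq_{ji}z_j\Psi(Z^{(ij)})-\sum_jq_jz_j\Pi(Z^{(j)}).$$

Now substitute $\Pi(Z^{(j)})=\tau\sum_{i\ne j}q_{ij}\Psi(Z^{(ij)})-D(Z^{(j)})$ to obtain

$$D(Z)=\sum_jq_jz_jD(Z^{(j)})+\tau\sum_{i<j}(q_iq_{ji}-q_jq_{ij})(z_j-z_i)\Psi(Z^{(ij)}). \tag{8}$$

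If $z_j>0$, then $Z^{(j)}$ still contains a zero. So the first sum in (8) is nonnegative by induction.

For the second sum, direct calculation gives

$$q_iq_{ji}-q_jq_{ij}=q_iq_jq_{ji}q_{ij}(\rho_i-\rho_j).$$

The terms with a fixed $j$ therefore add up to

$$q_j\sum_{i<j}q_i^2(\rho_i-\rho_j)\,h_i,\qquad 
h_i=\frac1{z_j+t_i}\cdot\frac{z_i+t}{z_i+t_j}\cdot(z_j-z_i)\cdot\Psi(Z^{(ij)}).$$

Each of the four factors of $h_i$ is nonnegative and nonincreasing in $i<j$. For the last factor, note that passing from $i$ to $i+1$ replaces the entry $z_{i+1}$ of $Z^{(ij)}$ by $z_i$. Summation by parts and Lemma 2 show that the displayed sum is nonnegative. □

## 3. Error of the maximum likelihood catalogue

Let $A$ be the set of nonempty lists $Y$ with $\min Y\le a\,t(Y)$. Thus $\hat C$ is nonempty exactly when $(c_1,\dots,c_N)\in A$. Note that $t(Y)>0$ on $A$. For $\theta>0$ define

$$\lambda(Y)=\frac1{a\,t(Y)+\theta},\qquad G(Y)=\big[1+\lambda(Y)\{t(Y)-\theta\}\big]\mathbf 1_A(Y). \tag{9}$$

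On $A$ we have $\alpha G(Y)=a\,t(Y)/\{a\,t(Y)+\theta\}$. So $0\le G\le1/\alpha$, and by (1) and (2),

$$\max_{i\in\hat C}p_\theta(x_i)\le\alpha\,G(c_1,\dots,c_N). \tag{10}$$

Inside expectations, functions of a list are evaluated at $(c_1,\dots,c_N)$.

**Theorem 1.** *In the model of Section 1, let $0<\alpha<1$. Then $E_\theta G\le1$ for every $\theta>0$, and*

$$\operatorname{Err}_\theta(\hat C)\le\alpha\qquad\text{for every }\theta\ge0 .$$

*The supremum of $\operatorname{Err}_\theta(\hat C)$ over $b$, $s$ and $\theta$ equals $\alpha$.*

*Proof.* For $\theta>0$, the error bound follows from $E_\theta G\le1$ and (10). The error is the probability of an event determined by $(B,S)$ and the tie breaking, and the law of $(B,S)$ is continuous in $\theta$ in total variation. So the bound extends to $\theta=0$. Now fix $\theta>0$.

*Reduction to a deterministic inequality.* For lists $Y=(c_1,\dots,c_n)$, define recursively

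$$\chi(Y)=1-G(Y)+\sum_i\frac{\chi(Y^{(i)})}{c_i+\theta}. \tag{11}$$

This function is bounded on the lists of any given length. Mecke's identity ([7], Theorem 4.1) states that

$$E_\theta\sum_if(x_i,X\setminus x_i)=\int E_\theta f(x,X)\,\{b(x)+\theta s(x)\}\,\mu(dx)$$

for bounded measurable $f$. Since $(b+\theta s)/(b/s+\theta)=s$ integrates to one, it gives, for $n\ge1$,

$$E_\theta[\chi;N=n]=E_\theta[1-G;N=n]+E_\theta[\chi;N=n-1].$$

Also $\chi=1-G$ when $N=0$. Hence $E_\theta[1-G;N\le n]=E_\theta[\chi;N=n]$ for every $n$. Letting $n\to\infty$, we see that it suffices to prove $\chi\ge0$.

*A lower bound for $\chi$.* For $0\le d\le\min Y$, with $\min\emptyset=\infty$, put

$$U_d(Y)=\frac{\Psi_{\theta+d}(Y-d)}{\prod_i(c_i+\theta)}>0 .$$

By (7),

$$U_d(Y)=1+\sum_i\frac{(c_i-d)\,q_i(Y-d)}{c_i+\theta}\,U_d(Y^{(i)}). \tag{12}$$

We prove by induction on the length of $Y$ that, for all such $d$,

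$$\chi(Y)\ge\begin{cases}U_d(Y),&Y\notin A,\\ \lambda(Y)(\theta+d)\,U_d(Y),&Y\in A.\end{cases} \tag{13}$$

Suppose first that $Y\notin A$; this includes the empty list. Deletion cannot increase $t$ or decrease the minimum, so no $Y^{(i)}$ belongs to $A$. The numerators in (12) are at most one. Comparing (11) with (12) gives (13).

Suppose next that $Y\in A$. Write $t=t(Y)$, $\lambda=\lambda(Y)$, $q_i=q_i(Y)$ and $\chi_i=\chi(Y^{(i)})$. Since $t>0$, we have $q_i(Y-d)=q_i$. Since $d\le\min Y\le at$, we have $\lambda(\theta+d)\le1$. Also $\lambda(Y^{(i)})\ge\lambda$. So whether or not $Y^{(i)}\in A$, the induction hypothesis gives

$$\chi_i\ge\lambda(\theta+d)\,U_d(Y^{(i)})\qquad\text{for all }0\le d\le\min Y. \tag{14}$$

Take $d=\min Y$ in (14), and apply Lemma 3 to $Y-d$ with $\tau=\theta+d$. The result is

$$W:=\sum_i\frac{q_i\chi_i}{c_i+\theta}\ge\lambda .$$

Now let $d\in[0,\min Y]$ be arbitrary. Insert $1=q_i(t+d)+q_i(c_i-d)$ into the $i$-th term of (11), and use $1-G(Y)=-\lambda(t-\theta)$. This gives

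$$\chi(Y)=(t+d)(W-\lambda)+\lambda(\theta+d)+\sum_i\frac{(c_i-d)q_i}{c_i+\theta}\,\chi_i .$$

The first term is nonnegative. By (14) and (12), the remaining terms add up to at least $\lambda(\theta+d)U_d(Y)$. This proves (13), and hence $E_\theta G\le1$.

*Sharpness.* Let $s(x)=1$ and $b(x)=2aMx$ on $[0,1]$, let $\theta=M$, and let $M\to\infty$. For each $u>0$, Chebyshev's inequality gives

$$\sum_i\frac1{c_i+uM}\to\int_0^1\frac{2ax+1}{2ax+u}\,dx$$

in probability. The limit exceeds one for $u<1$ and is less than one for $u>1$. So $\hat\theta/M\to1$ in probability. The marks become dense, so the largest listed mark tends in probability to $1/2$, where $p_\theta=\alpha$. Thus the error tends to $\alpha$. □

The bound is also nearly attained with very few events. In an experiment without marks, with $b=\alpha$ and $\theta=0$, every observed event is listed, and the error is $1-e^{-\alpha}$.

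## 4. Posterior probabilities and false discovery rates

*Posterior probabilities.* Consider a prior density proportional to $\theta^{\nu-1}g(\theta)$, where $\nu>0$ and $g$ is nonnegative, bounded, nonincreasing and not almost everywhere zero. With $g=1$, the choice $\nu=1/2$ is the Jeffreys prior for a Poisson mean, which is used for the signal rate in [5]. The choice $\nu=1$ is the uniform prior of [8, 13]. Let $\tilde p_i$ be the posterior mean of $p_\theta(x_i)$, and let $\tilde C=\{i:\tilde p_i\le\alpha\}$.

**Theorem 2.** *In the model of Section 1, for every $\theta\ge0$,*

$$\operatorname{Err}_\theta(\tilde C)\le\max\Big\{\alpha,\ \frac{\nu\alpha}{1-\alpha}\Big\}.$$

*In particular, the error is at most $\alpha$ under the prior $\theta^{-1/2}$ whenever $\alpha\le1/2$.*

*Proof.* Call the right side $\alpha'$, and assume $\alpha'<1$. By Theorem 1, it suffices to show that $\tilde p_i\le\alpha$ implies $p_{\hat\theta}(x_i)\le\alpha'$.

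We have $\tilde p_i=c_i/(c_i+m)$, where $m$ is the posterior mean of $\theta$ computed without the $i$-th event. A nonincreasing factor $g$ cannot increase $m$, so we may take $g=1$. The derivative of $\theta^\nu e^{-\theta}\prod_{k\ne i}(c_k+\theta)$ integrates to zero over $(0,\infty)$. With $E$ denoting expectation under the posterior without the $i$-th event, this identity and Jensen's inequality give

$$m=\nu+\sum_{k\ne i}E\frac\theta{c_k+\theta}\le\nu+\sum_{k\ne i}\frac m{c_k+m}.$$

Suppose that $\tilde p_i\le\alpha$, that is, $c_i\le am$. Put $u=\min(m,\,m/\nu-c_i)$, which is positive because $\nu a<1$. Then

$$\sum_k\frac1{c_k+u}\ge\frac\nu m+\sum_{k\ne i}\frac1{c_k+m}\ge1 .$$

Hence $\hat\theta\ge u$, and

$$p_{\hat\theta}(x_i)\le \frac{c_i}{c_i+u}=\max\Big(\tilde p_i,\frac{\nu c_i}m\Big)\le\alpha'. \qquad\square$$

Some dependence on $\nu$ is necessary. Take $g=1$, no marks, $b=\nu a$ and $\theta=0$. Since $m\ge\nu$, every observed event is listed, and the error is $1-e^{-\nu a}$. For $\nu=1$ this exceeds $\alpha$. So the uniform prior, which gives the admissible estimator of [13], does not keep the nominal level, whereas the MLE does. The excess is small at the usual levels. For $\alpha=0.1$, the worst error under the uniform prior lies between $0.105$ and $1/9$.

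*Bounding the average.* The rule of Sun and Cai [11] lists the largest set of events whose estimated background probabilities average at most $\alpha$. The following result covers this rule and every other way of choosing such a set. Let

$$n_\theta=\int\frac{\theta^2s^2}{b+\theta s}\,d\mu,$$

which is the Fisher information for $\log\theta$.

**Corollary 1.** *In the model of Section 1, let $C$ be any catalogue with $\sum_{i\in C}p_{\hat\theta}(x_i)\le\alpha|C|$. Its FDR is at most $\alpha$ if $\theta=0$. If $\theta>0$, its FDR is at most*

$$\alpha\big[1+\min\{1,\sqrt{2\pi/n_\theta}\}\big].$$

*Proof.* If $C$ is nonempty, then so is $\hat C$. This settles the case $\theta=0$.

For $\theta>0$, the FDR is the expectation of the average of $p_\theta(x_i)$ over $C$, taken as zero when $C$ is empty. Suppose that $C$ is nonempty. Then $p_\theta=h(p_{\hat\theta})$, where $h(p)=\hat\theta p/\{\hat\theta p+\theta(1-p)\}$.

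If $\hat\theta\ge\theta$, then $h$ is increasing and concave, so the average is at most $h(\alpha)=\alpha G$. If $\hat\theta<\theta$, then $h(p)\le p$, so the average is at most $\alpha$, while $G\ge\hat\theta/\theta$. By Theorem 1, the FDR is therefore at most

$$\alpha+\alpha E_\theta(1-\hat\theta/\theta)_+\le2\alpha .$$

Put $v_i=\theta/(c_i+\theta)$, and let $0<\delta<1$. If $\hat\theta\le(1-\delta)\theta$, then

$$\sum_iv_i(1+\delta v_i)\le\sum_i\frac{v_i}{1-\delta v_i}\le\theta .$$

The first sum has mean $\theta+\delta n_\theta$ and variance at most $4n_\theta$. Its terms are nonnegative, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Chernoff's bound for a Poisson sum therefore gives

$$P_\theta[\hat\theta\le(1-\delta)\theta]\le e^{-\delta^2n_\theta/8}.$$

Integration over $\delta$ gives $E_\theta(1-\hat\theta/\theta)_+\le\sqrt{2\pi/n_\theta}$. □

## 5. An unknown background rate

Suppose now that the background and signal marks have known densities $f_0$ and $f_1$, and that both rates are unknown. Given $N=n$, the marks are independent with density $f_w=(1-w)f_0+wf_1$, where $w$ is the signal fraction of the total rate. An event is background with probability $(1-w)f_0/f_w$. This is the two-groups model of [4].

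Call a mark *positive* if $f_1>f_0$ there. For a positive mark redefine $c=f_0/(f_1-f_0)$, so that $f_0/f_u=c/(c+u)$. For a sample $Y$ of marks, let $d_Y$ be the least value of $c$ among its positive marks, with $d_Y=\infty$ if there are none. The function $L_Y(u)=\prod_{x\in Y}f_u(x)$ is positive and log-concave on $(-d_Y,1)$. For $-d_Y\le v<1$ put

$$m(Y,v)=\int_v^1uL_Y(u)\,du\Big/\int_v^1L_Y(u)\,du .$$

If $Y$ has a positive mark, number the marks so that $c_1=d_Y$, and define

$$\check w(Y)=m(Y^{(1)},-d_Y).$$

This is the posterior mean under a uniform prior, with two changes. The most signal-like event is deleted, and the range is extended to the negative values of $u$ for which $f_u$ is nonnegative at every observed mark.

Let $\check C$ consist of the positive marks with $c_i\le a\check w$. Each of them has $f_0/f_{\check w}\le\alpha$. As in [9], the factor $1-w$ in the numerator is not estimated.

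**Theorem 3.** *For all $f_0$, $f_1$, $n\ge1$ and $0\le w\le1$, the probability given $N=n$ that $\check C$ is nonempty and its weakest member is background is at most $(1-w)\alpha$.*

*Proof.* The probability is a polynomial in $w$, so assume $0<w<1$. Let $A$ be the set of samples for which $\check C$ is nonempty. On $A$ we have $\check w>0$. Define $\lambda$ on $A$, and $G$, as in (9), with $\check w$ and $w$ in place of $t$ and $\theta$. As in (10), it suffices to show that $EG\le1$.

The mean $m$ does not increase when an increasing factor is removed or the range is extended to the left. It does not decrease when a nonincreasing factor is removed. This has two consequences.

(i) If $x_i$ is positive and $Y^{(i)}\in A$, then $Y\in A$, $\lambda(Y^{(i)})\ge\lambda(Y)$ and $d_{Y^{(i)}}\ge d_Y$.

(ii) If $x_i$ is not positive and $Y\in A$, then $Y^{(i)}\in A$, $\lambda(Y^{(i)})\le\lambda(Y)$ and $d_{Y^{(i)}}=d_Y$.

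For a sample $Z$ and $0\le d\le d_Z$, put

$$J(Z)=\frac{\int_w^1L_Z(u)\,du}{L_Z(w)},\qquad\psi_d(Z)=J(Z)\{m(Z,w)-m(Z,-d)\}.$$

Then $\psi_d$ is nonnegative and nondecreasing in $d$. A log-concave density has nonincreasing mean residual life [2], which means that $m(Z,v)-v$ is nonincreasing in $v$. Hence $\psi_d\le(w+d)J$.

Let $\chi(Z)=\lambda(Z)\psi_{d_Z}(Z)$ for $Z\in A$, and let $\chi(Z)=J(Z)$ otherwise. On $A$ we have $\lambda(Z)(w+d_Z)\le1$, so $0\le\chi\le J$ everywhere.

For the observed sample $Y$, write $L=L_Y$ and $\sigma_i(u)=(f_1-f_0)(x_i)/f_u(x_i)$. Each $\sigma_i$ is nonincreasing, and $\sum_i\sigma_i=L'/L$. Put

$$H=\sum_i\sigma_i(w)\,\chi(Y^{(i)}).$$

The factor $\sigma_i(w)$ is bounded, has mean zero and is independent of $Y^{(i)}$. Also $EJ(Y^{(i)})\le1$. So $EH=0$, and it remains to prove $H\ge G-1$.

If $Y\notin A$, then (i) and $\chi\le J$ give

$$H\ge\sum_i\sigma_i(w)J(Y^{(i)})=\frac{L(1)-L(w)}{L(w)}\ge-1=G-1 .$$

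If $Y\in A$, put $d=d_Y$, $\lambda=\lambda(Y)$ and $m_i=m(Y^{(i)},-d)$, so that $m_1=\check w$. By (i) and the bounds on $\psi_d$, we have $\chi(Y^{(i)})\ge\lambda\psi_d(Y^{(i)})$ for positive $x_i$. By (ii), the reverse inequality holds for the other marks, for which $\sigma_i\le0$. Therefore

$$H\ge\lambda\sum_i\sigma_i(w)\psi_d(Y^{(i)})=\lambda\Big\{m_1-w+\frac{Q(w)}{L(w)}\Big\},$$

where

$$Q(v)=\int_v^1\sum_i(u-m_i)\sigma_i(u)L(u)\,du+(v-m_1)L(v).$$

The function $\sigma_iL$ is a constant multiple of $L_{Y^{(i)}}$, and $L(-d)=0$. So $Q(-d)=0$. Also $Q(1)=(1-m_1)L(1)\ge0$, and

$$Q'(v)=L(v)\Big\{1+\sum_i(m_i-m_1)\sigma_i(v)\Big\}.$$

Since $\sigma_1\ge\sigma_i$, the ratio $L_{Y^{(i)}}/L_{Y^{(1)}}$ is nondecreasing, so $m_i\ge m_1$. The expression in braces is therefore nonincreasing in $v$, and $Q$ attains its minimum over $[-d,1]$ at an endpoint. Thus $Q(w)\ge0$, and $H\ge\lambda(\check w-w)=G-1$. □

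## 6. Remarks

Inference about the realized signal, and the comparison of the MLE with the uniform prior for that purpose, come from Zhang [13]. The closest earlier result is the finite sample theorem of Soloff, Xiang and Fithian [9]. Their procedure does not require the signal density. Theorems 1 and 2 do require it, and in return they apply to the ordinary likelihood and Bayes probabilities without modification.

The recursion (11) is an equation of Stein's type, and $\psi_d$ in Section 5 is a Stein kernel [10]. Leave-one-out duality is used by Zhu and Duchi [14] for finite sample tests of a mean. Lemma 3 is related to Kac's formula for mean return times [6]. Imagine deleting events one at a time with probabilities $q_i$. If the order of deletion were exchangeable, the second sum in (8) would vanish and the lemma would be an identity. Lemmas 1 and 2 show that for the MLE this sum has the favourable sign.

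The restriction to one unknown signal rate cannot simply be dropped. Suppose that $k$ channels each have background $\alpha$ and a separately fitted rate. With no signal, the error of the combined catalogue is $1-e^{-k\alpha}$. Analyses that fit several signal populations, or that average over the background rate, are not covered by Theorem 2. It remains open whether the rule of Sun and Cai, with the MLE plugged in, always has FDR at most $\alpha$ in the model of Section 1.
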